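\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Barb}{B_{\mathrm{arb}}}
\newcommand{\Bunc}{B_{\mathrm{unc}}}
\newcommand{\Bind}{B_{\mathrm{ind}}}
\newcommand{\Zsh}{Z^{\mathrm{sh}}}
\newcommand{\Zsep}{Z^{\mathrm{sep}}}
\newcommand{\Zgeo}{Z^{\mathrm{geo}}}

\begin{document}

\title{The Exact Price of Dependent Noise for the Winner's Bias\\ in Every 0/1 Selection Problem}
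\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The score of a candidate chosen on noisy data is too high on average, and dependence in the noise
can make it higher. For the best of $M$ equally good candidates under worst-case noise, dependence
is known to be worth a factor $2$ in variance. We show that in every 0/1 selection problem, with
arbitrary true values, the price of dependence is set by one integer $k$, the largest number of
coordinates that change along an edge of the polytope of candidates. For the best of $M$, for
shortlists and for matroid bases, $k=2$. Noise with Gaussian marginals and any joint law is never
more optimistic than independent Gaussian noise with $k$ times the variance. For every distribution
of item scores, evaluation on $kn$ shared items is never more optimistic than evaluation of each
component on $n$ items of its own, when the sample sizes are Poisson; a second form covers fixed
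$n$. When only variances are known, uncorrelated noise matches the worst dependent noise at $k$
times the variance. In all these statements $k$ is the least valid factor for each individual
problem. For independent noise with known variances we place the factor between $k$ and $2k-1$.
\end{abstract}

\section{Introduction}\label{sec:intro}

\paragraph{The Problem.}
A candidate is a set of components, written as a vector $x$ in a family $\F\subseteq\{0,1\}^d$. It
may be a single model, a shortlist, a spanning tree or an assignment. The components have true
values $\mu$ and are observed as $\mu+Z$ with $\E Z=0$. The best observed score exceeds the best
true value, on average, by the \emph{winner's bias}
\[
B(\mu,Z)\;=\;\E\max_{x\in\F}\ip{\mu+Z}{x}\;-\;\max_{x\in\F}\ip{\mu}{x}.
\]
We ask how much of this bias can be due to dependence among the coordinates of $Z$. We measure
the answer as a \emph{price}: the factor in variance, or in sample size, that always compensates for
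dependence.

\paragraph{What Is Known.}
Take the best of $M$ equally good candidates and total variance $V$. The largest possible bias is
$\sqrt{V(M-1)/M}$ \citep{aven1985}. \citet{vbm2026} proved that it drops to $\sqrt V(M-1)/M$ for
uncorrelated noise and to $\sqrt{V(M-1)/(2M)}$ for independent noise. Between these worst cases,
dependence is thus worth exactly a doubling of the variance, whatever $M$ is. They also compared two
evaluation designs at equal budgets. One common test set gave less optimism than separate test sets
in all 220 comparisons that their experiments resolved. For general $\F$, the worst case over all
joint laws is the value of a concave program \citep{bnt2004,nst2009}. The Sudakov--Fernique
inequality compares dependent with independent noise, provided the noise is jointly Gaussian.

\paragraph{The Gap.}
The factor $2$ above relates two suprema that are attained at different laws. It does not say what
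dependence does to a given noise distribution, and it does not cover combinatorial candidates. Nor
does it say whether shared items must beat separate items, or by how much. These questions turn out
to have a common answer.

\paragraph{Contributions.}
Let $k$ be the largest Hamming distance between adjacent vertices of the convex hull of $\F$.
\begin{enumerate}
\item \textbf{Shared against separate items} (main result, Theorem~\ref{thm:items}). With Poisson
sample sizes, $N$ shared items give no more bias than $n$ separate items per component, for all score
distributions and all $\mu$, if and only if $N\ge kn$. The same threshold holds for fixed $n$ when the
shared items carry geometric weights. Only first moments are needed. For the best of $M$, $2n$
shared items replace $Mn$ separate ones.
\item \textbf{Gaussian marginals} (Theorem~\ref{thm:gauss}). The price is exactly $k$, with no
assumption of joint normality. As a consequence, one concave program determines the Gaussian width
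of any 0/1 polytope within a factor $\sqrt k$.
\item \textbf{Known variances} (Theorem~\ref{thm:var}). For all means and variances, the price is
exactly $k$ against uncorrelated noise, and lies in $[k,2k-1]$ against independent noise. This
brackets the mean--variance problem under independence between two concave programs.
\item \textbf{Plain averages} (Corollary~\ref{cor:plain}). At equal budgets, shared items never give
more bias than separate items. The threshold $kn$ carries over to ordinary sample means with a
correction that vanishes as $n$ grows.
\end{enumerate}

\paragraph{Method Summary.}
In a 0/1 polytope, the difference of two vertices is a nonnegative combination of edge vectors in
which nothing cancels. This gives a deterministic inequality: moving all coordinates together by
$1/k$ of a step gains at most $1/k$ of what the full single-coordinate steps gain in total. We
integrate this inequality along three random evolutions of the noise. Gaussian marginals need a
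further argument, a maximum principle for the heat equation. Every lower bound comes from exposing a
longest edge.

\section{Setup and the Exchange Lemma}\label{sec:setup}

Fix $\F\subseteq\{0,1\}^d$ with at least two elements, let $K$ be its convex hull, and put
$h(a)=\max_{x\in\F}\ip ax$. Then $B(\mu,Z)=\E h(\mu+Z)-h(\mu)$. The function $h$ is convex and
$1$-Lipschitz for the $\ell_1$ norm. The \emph{edge length} of $\F$ is
\[
k\;=\;\max\bigl\{\|y-x\|_1:\ [x,y]\text{ is an edge of }K\bigr\}.
\]
Choosing the best of $M$ is the case $\F=\{e_1,\dots,e_M\}$, where $k=2$. A \emph{noise} is an
integrable random vector with mean zero. For a random vector $Z$, we write $\tilde Z$ for a vector
with the same marginals and independent coordinates.

\begin{lemma}[exchange]\label{lem:exchange}
For every real $\kappa\ge k$ and all $a,z\in\R^d$,
\begin{equation}\label{eq:exchange}
\kappa\,\bigl[h(a+z/\kappa)-h(a)\bigr]\;\le\;\sum_{i=1}^d\bigl[h(a+z_ie_i)-h(a)\bigr].
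\end{equation}
\end{lemma}

Convexity alone gives \eqref{eq:exchange} for $\kappa\ge d$. The lemma replaces the dimension by the
edge length. It is proved in Appendix~\ref{app:edges}.

\section{Main Results}\label{sec:main}

For $\sigma\in[0,\infty)^d$, let $\Barb(\mu,\sigma)$ be the supremum of $B(\mu,Z)$ over all noises
with $\Var Z_i\le\sigma_i^2$. Define $\Bunc$ and $\Bind$ in the same way, over noises with pairwise
uncorrelated and with independent coordinates. Clearly $\Bind\le\Bunc\le\Barb$.

\begin{theorem}[known variances]\label{thm:var}
\leavevmode
\begin{enumerate}
\item[(a)] The inequality $\Barb(\mu,\sigma)\le\Bunc(\mu,\sqrt\kappa\,\sigma)$ holds for all $\mu$ and
$\sigma$ if and only if $\kappa\ge k$.
\item[(b)] Let $Z$ be any noise. Let $U_1,\dots,U_d$ be uniform on $[0,1]$, independent of each other
and of $\tilde Z$, and put $Y_i=(2k-1)\,U_i^{k-1}\tilde Z_i$. Then $B(\mu,Z)\le B(\mu,Y)$ for every
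$\mu$. In particular,
\[
\Barb(\mu,\sigma)\;\le\;\Bind\bigl(\mu,\sqrt{2k-1}\,\sigma\bigr)\qquad\text{for all }\mu,\sigma,
\]
and $2k-1$ cannot be replaced here by a number below $k$.
\end{enumerate}
\end{theorem}

The largest of the three quantities is known \citep{bnt2004,nst2009}:
\begin{equation}\label{eq:arb}
\Barb(\mu,\sigma)\;=\;\max_{p\in K}\Bigl\{\ip\mu p+\sum_i\sigma_i\sqrt{p_i(1-p_i)}\Bigr\}-h(\mu).
\end{equation}
We know of no such formula for $\Bind$, even for the best of $M$. Part (b) shows that \eqref{eq:arb}
controls it from both sides:
$\Barb(\mu,\sigma/\sqrt{2k-1})\le\Bind(\mu,\sigma)\le\Barb(\mu,\sigma)$.

In Theorem~\ref{thm:var} the comparison noise may have a different shape from the original. In the
next two theorems the marginal model is the same on both sides. Let $\varphi$ and $\Phi$ be the
standard normal density and distribution function. Put $\psi=\varphi\circ\Phi^{-1}$, with
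$\psi(0)=\psi(1)=0$, and
\[
\Gamma(\mu,\sigma)\;=\;\max_{p\in K}\Bigl\{\ip\mu p+\sum_i\sigma_i\psi(p_i)\Bigr\}-h(\mu).
\]

\begin{theorem}[Gaussian marginals, any joint law]\label{thm:gauss}
Let $Z_i\sim N(0,\sigma_i^2)$ for each $i$, with arbitrary dependence. Then for every $\mu$,
\[
B(\mu,Z)\;\le\;\Gamma(\mu,\sigma)\;\le\;B\bigl(\mu,\sqrt k\,\tilde Z\bigr).
\]
For every $\kappa<k$ there are $\mu$ and such a $Z$ with $B(\mu,Z)>B(\mu,\sqrt\kappa\,\tilde Z)$.
\end{theorem}

The first inequality is the classical bound for given marginals \citep{mn1979,nst2009}. The
contribution is the second, proved in Appendix~\ref{app:gauss}. Together they give a two-sided
estimate of the bias under independent Gaussian noise.

\begin{corollary}\label{cor:width}
If the $G_i\sim N(0,\sigma_i^2)$ are independent, then
$\Gamma(\mu,\sigma/\sqrt k)\le B(\mu,G)\le\Gamma(\mu,\sigma)$. In particular, the Gaussian width of $K$
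lies between $k^{-1/2}$ and $1$ times $\max_{p\in K}\sum_i\psi(p_i)$.
\end{corollary}

We turn to evaluation designs. An \emph{item} is an integrable random vector $X\in\R^d$ that lists
the scores of all components on one test case. Its coordinates may depend on each other in any way.
Let $X^{(1)},X^{(2)},\dots$ be independent copies of $X$, and let $P\sim\Poi(N)$ be independent of
them. Three unbiased estimates of $\E X$ from \emph{shared} items have the noises
\begin{gather*}
\Zsh_N=\frac1N\sum_{j\le N}X^{(j)}-\E X,\qquad
\Zsh_{\Poi(N)}=\frac1N\sum_{j\le P}X^{(j)}-\E X,\\
\Zgeo_N=\frac1N\sum_{j\ge1}\Bigl(1-\frac1N\Bigr)^{j-1}X^{(j)}-\E X.
\end{gather*}
In the \emph{separate} design each component is scored on its own independent sample. Its noises
$\Zsep_n$ and $\Zsep_{\Poi(n)}$ have independent coordinates and the marginals of $\Zsh_n$ and
$\Zsh_{\Poi(n)}$. In applications $\mu=\E X$, but the theorem allows any $\mu$.

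\begin{theorem}[shared against separate items; main result]\label{thm:items}
\leavevmode
\begin{enumerate}
\item[(a)] Let $n,N>0$ be real. The inequality
\[
B\bigl(\mu,\Zsh_{\Poi(N)}\bigr)\;\le\;B\bigl(\mu,\Zsep_{\Poi(n)}\bigr)
\]
holds for every $\mu$ and every law of $X$ if and only if $N\ge kn$.
\item[(b)] Let $n\ge1$ be an integer and let $N\ge1$ be real. The inequality
\[
B\bigl(\mu,\Zgeo_N\bigr)\;\le\;B\bigl(\mu,\Zsep_n\bigr)
\]
holds for every $\mu$ and every law of $X$ if and only if $N\ge kn$.
\end{enumerate}
\end{theorem}

\emph{Proof structure} (Appendix~\ref{app:items}). For (a), we raise the intensity of the separate
items while lowering that of the shared ones. The derivative of the bias is $n$ times the expected
slack in \eqref{eq:exchange}. For (b), replacing one separate item of a single component by a fresh
one leaves the bias unchanged. By \eqref{eq:exchange}, all components can therefore move $1/k$ of the
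way towards one common fresh item without raising it. Repeating this step produces the geometric
weights.

Table~\ref{tab:price} collects the results. Each entry is valid for every single family $\F$, and
not only for the worst family with a given $k$.

\begin{table}[ht]
\centering\small
\caption{The price of dependence for a family with edge length $k$.}\label{tab:price}
\begin{tabular}{llll}
\toprule
dependent noise & compared with & unit & price\\
\midrule
known variances & worst uncorrelated noise & variance & $k$\\
known variances & worst independent noise & variance & in $[k,2k-1]$\\
Gaussian marginals & independent Gaussian noise & variance & $k$\\
shared items, Poisson size & separate items, Poisson sizes & $N/n$ & $k$\\
shared items, geometric weights & separate items, fixed size & $N/n$ & $k$\\
\bottomrule
\end{tabular}
\end{table}

\section{The Bias of Plain Averages}\label{sec:plain}

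Benchmarks usually report an unweighted mean over a fixed number of items. For such means we have the
following comparisons (Appendix~\ref{app:plain}).

\begin{corollary}\label{cor:plain}
For every $\mu$, every law of $X$ and all integers $n,N\ge1$:
\begin{enumerate}
\item[(a)] $B(\mu,\Zsh_{dn})\le B(\mu,\Zsep_n)$.
\item[(b)] $B(\mu,c\,\Zsh_N)\le B(\mu,\Zsep_n)$, where $c=1-\bigl(1-\frac1{kn}\bigr)^N\ge1-e^{-N/(kn)}$.
\item[(c)] If $0<\eta<1$, $\varepsilon=e^{-n\eta^2/2}$ and $\eta+\varepsilon\le1$, then
\[
B\bigl(\mu,(1-\eta-\varepsilon)\Zsh_{kn}\bigr)\;\le\;B(\mu,\Zsep_n)+\varepsilon\,\E\|X-\E X\|_1 .
\]
\end{enumerate}
\end{corollary}

Part (a) uses only convexity. It shows that the ordering of the two designs observed by
\citet{vbm2026} holds for every population. Parts (b) and (c) lower the shared budget from $dn$ to
the order of $kn$. With $\eta=\sqrt{2\log(dn)/n}$ in (c), the noise is rescaled by
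$1-O(\sqrt{\log(dn)/n})$, and the additive term is at most $\max_i\E|X_i-\E X_i|/n$.

Some correction is unavoidable for plain averages. Take the best of $M$, with $n=1$ and $X=-e_J$ for
a uniform index $J$. With fewer than $M$ shared items the top score is always $0$. With separate
items its expectation is $-M^{-M}$. So an exact comparison needs $N\ge M$ here, although $k=2$.

Part (b) with $n=N=1$ and $X=kZ$ gives a comparison for arbitrary marginals.

\begin{corollary}\label{cor:scale}
$B(\mu,Z)\le B(\mu,k\tilde Z)$ for every noise $Z$ and every $\mu$.
\end{corollary}

\section{Examples: Selection Problems}\label{sec:examples}

\paragraph{Best of $M$.}
Here $d=M$ and $k=2$. By Theorem~\ref{thm:items}(a), sharing divides the number of test items needed
for a given optimism by at least $M/2$, and no larger saving holds for all populations. No sign
condition on the covariances is needed. If the scores have Gaussian marginals, one may treat them as
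independent after multiplying the standard errors by $\sqrt2$, and the resulting bias is an upper
bound.

\paragraph{Shortlists and Matroids.}
Adjacent vertices of a matroid base polytope differ by one exchange \citep{ggms1987}, so $k=2$. The
same constants therefore apply to the best $r$ of $M$ and to the best spanning tree of a graph. They
do not grow with the size of the selected set.

\paragraph{Paths and Assignments.}
If every candidate has at most $s$ components, then $k\le2s$, however large $d$ is. This covers paths
with at most $s$ arcs. For the $m\times m$ assignment problem, $d=m^2$ and $k=2m$.

\paragraph{Tails and the Range.}
Every convex submodular function satisfies \eqref{eq:exchange} for $\kappa\ge2$
(Appendix~\ref{app:edges}). Our proofs of the inequalities in Theorems~\ref{thm:var}(b)
and~\ref{thm:items} use only \eqref{eq:exchange}, convexity and the Lipschitz property. So they hold,
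with $k=2$, when $h$ is replaced by the range $\max_ia_i-\min_ia_i$ or by $(\max_ia_i-t)_+$. The latter
case orders the laws of the winning scores in the increasing convex order.

\section{Related Work}\label{sec:related}

\paragraph{Moment Bounds.}
The closest work is \citet{vbm2026}, whose graded constants and design experiment prompted this
paper. Bounds under arbitrary dependence go back to \citet{lr1976} and \citet{mn1979} for given
marginals, and to \citet{aven1985} and \citet{bnt2004} for given variances. The concave programs
\eqref{eq:arb} and $\Gamma$ belong to that line of work. Theorems~\ref{thm:var} and~\ref{thm:gauss}
measure how much those programs can lose when the noise is in fact uncorrelated or independent.

\paragraph{The Correlation Gap.}
For nonnegative monotone submodular functions, dependence raises the expectation by a factor of at
most $e/(e-1)$ \citep{ccpv2007,adsy2012}; see \citet{hklv2022} for matroids. That factor multiplies the
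whole value, including $h(\mu)$, so the resulting bound on the bias does not vanish with the noise.
Our comparisons rescale only the noise. Poisson clocks are used in that literature too
\citep{ccpv2007}. The walk in the proof of Theorem~\ref{thm:var}(a) is randomized pipage rounding
\citep{as2004,cvz2009}.

\paragraph{Comparison Inequalities.}
For a jointly Gaussian $Z$, the comparison of $Z$ with $\sqrt k\,\tilde Z$ follows from
\eqref{eq:exchange} by the usual Gaussian interpolation \citep{kahane1986}. That method does not
reach other couplings of Gaussian marginals. Slepian-type inequalities for infinitely divisible
vectors were developed by \citet{st1994} and \citet{hps1998}. The interpolation in
Theorem~\ref{thm:items}(a) is of their kind, and Lemma~\ref{lem:exchange} is the new input. Pairing
the identity $\psi\psi''=-1$ with a heat flow is familiar from Gaussian isoperimetry \citep{bl1996}.

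\paragraph{Short Edges.}
The edge length of a 0/1 polytope also appears in the study of sampling and counting by
\citet{aasv2021}. Corollary~\ref{cor:width} resembles the theorem of \citet{aov2018} that a concave
program gives the logarithm of the number of bases of a matroid within a factor $2$.

\section{Limitations}\label{sec:limitations}

One entry of Table~\ref{tab:price} is not exact. Against independent noise with known variances, we
determine the price only within a factor below $2$. We also make no claim that the factor in
Corollary~\ref{cor:scale} is best possible for every family.

The exact thresholds of Theorem~\ref{thm:items} require Poisson sample sizes or geometric weights.
For Gaussian items, $\Zgeo_N$ behaves like a plain average of $2N-1$ items, so part (b) is less
efficient there than part (a). Budgets are counted in items, and a shared item must be scored on all
$d$ components. Finally, the results concern the optimism of the reported score. They do not order
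the designs by the true value of the selected candidate.

\appendix
\bigskip
\begin{center}{\LARGE\bfseries Appendix}\end{center}

\section{Edges and the Exchange Lemma}\label{app:edges}

An \emph{edge vector} of a face $Q$ of $K$ at a vertex $x$ is a vector $u$ such that $[x,x+u]$ is an
edge of $Q$. Edges of $Q$ are edges of $K$. Hence $u\in\{-1,0,1\}^d$ and $\|u\|_1\le k$.

\begin{lemma}[no cancellation]\label{lem:decomp}
Let $x,y$ be vertices of a face $Q$. There are weights $\lambda_u\ge0$, indexed by the edge vectors of
$Q$ at $x$, such that
\[
y-x=\sum_u\lambda_uu\qquad\text{and}\qquad\sum_u\lambda_u|u_i|=|y_i-x_i|\quad\text{for every }i.
\]
\end{lemma}

\begin{proof}
A polytope lies in the cone spanned by its edges at any vertex. This gives the first identity. If
$x_i=0$ then all $u_i\ge0$, and if $x_i=1$ then all $u_i\le0$. This gives the second.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exchange}]
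Choose $x,y\in\F$ with $h(a)=\ip ax$ and $h(a+z/\kappa)=\ip{a+z/\kappa}{y}$. Take $\lambda_u$ from
Lemma~\ref{lem:decomp} with $Q=K$. Since $x$ is optimal, $\ip au\le0$ for every $u$. We claim that
\begin{equation}\label{eq:onecoord}
h(a+z_ie_i)-h(a)\;\ge\;z_iy_i+\sum_u\lambda_u|u_i|\ip au\qquad\text{for every }i.
\end{equation}
If $y_i=x_i$, the sum vanishes, and \eqref{eq:onecoord} follows by using the candidate $x$. If
$y_i\ne x_i$, the numbers $\lambda_u|u_i|$ sum to $1$. Each candidate $x+u$ with $u_i\ne0$ has $i$th
coordinate $y_i$, so the left side is at least $z_iy_i+\ip au$. Averaging over these $u$ proves
\eqref{eq:onecoord}.

Now sum \eqref{eq:onecoord} over $i$. Since $\|u\|_1\le\kappa$ and $\ip au\le0$, the total is at least
\[
\ip zy+\kappa\sum_u\lambda_u\ip au=\ip zy+\kappa\ip a{y-x}=\kappa\bigl[h(a+z/\kappa)-h(a)\bigr].\qedhere
\]
\end{proof}

\begin{remark}[submodular functions]
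Let $g$ be convex and submodular, and split $z=z^+-z^-$ into its positive and negative parts.
Convexity gives $2g(a+z/2)\le g(a+z^+)+g(a-z^-)$. Submodularity gives
$g(a\pm z^\pm)-g(a)\le\sum_i[g(a\pm z_i^\pm e_i)-g(a)]$. Together these give \eqref{eq:exchange} for $g$
with $\kappa=2$. Its left side is nonincreasing in $\kappa$ by convexity.
\end{remark}

The next lemma supplies all the lower bounds.

\begin{lemma}[exposing a longest edge]\label{lem:expose}
Let $[x,x+u]$ be an edge of $K$ with $\|u\|_1=k$, and let $t\in\R$. There are vectors $\mu^s$, $s>0$,
such that
\[
\E h(\mu^s+Z)-\ip{\mu^s}{x}\;\longrightarrow\;\E\bigl(\ip Zu-t\bigr)_+\qquad(s\to\infty),
\]
uniformly over any set of noises on which $\E\|Z\|_2^2$ is bounded.
\end{lemma}

\begin{proof}
Choose $\nu$ with $\ip\nu u=0$ and $\ip\nu{y-x}\le-1$ for all $y\in\F\setminus\{x,x+u\}$. Put
$\mu^s=s\nu-tu/k$. Under $\mu^s+z$, the candidate $x+u$ leads $x$ by $\ip zu-t$. Any other candidate
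leads $x$ by at most $\|z\|_1+|t|-s\le(\|z\|_1+|t|)^2/(4s)$. Therefore
\[
0\;\le\;h(\mu^s+z)-\ip{\mu^s+z}{x}-\bigl(\ip zu-t\bigr)_+\;\le\;(\|z\|_1+|t|)^2/(4s).
\]
Take expectations.
\end{proof}

\section{Theorem 1 (Known Variances)}\label{app:var}

Write $w(q)=q(1-q)$. If $\xi$ is a random element of $\F$ with mean $p$, then $\Var\xi_i=w(p_i)$.

We first recall why \eqref{eq:arb} holds. If $\xi$ is the winner under $\mu+Z$ and $p=\E\xi$, then
$\E h(\mu+Z)=\ip\mu p+\sum_i\E[Z_i\xi_i]$, and Cauchy--Schwarz bounds each term by
$\sigma_i\sqrt{w(p_i)}$. Conversely, given $p\in K$, take $\xi$ with mean $p$ and put
$Z_i=\sigma_i(\xi_i-p_i)/\sqrt{w(p_i)}$, or $Z_i=0$ if $w(p_i)=0$.

\subsection{Uncorrelated Noise}

Let $p$ attain the maximum in \eqref{eq:arb}. Define a martingale $p^0=p,p^1,\dots,p^d$ in $K$ as
follows. If $p^{t-1}$ is a vertex, stay there. Otherwise $p^{t-1}$ lies in the relative interior of a
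face $Q$ of positive dimension. Pick an edge vector $u$ of $Q$. Move to one of the two endpoints of
the segment $Q\cap(p^{t-1}+\R u)$, with the probabilities that give the step $\Delta^t=p^t-p^{t-1}$ mean
zero. Independently of this move, draw a label $\ell_t$ uniformly from the support of $u$.

Each move lowers the dimension of the face, so $\xi=p^d$ is a vertex. Put
\[
N_i=\sum_t\mathbf 1\{\ell_t=i\}\,\Delta^t_i .
\]
The summands are martingale differences, and each step has only one label. So the $N_i$ have mean
zero and are pairwise uncorrelated. A coordinate that moves is the label with probability at least
$1/k$. Hence
\[
q_i:=\E N_i^2=\E[N_i\xi_i]=\sum_t\E\bigl[\mathbf 1\{\ell_t=i\}(\Delta_i^t)^2\bigr]
\;\ge\;\frac1k\sum_t\E(\Delta_i^t)^2=\frac{w(p_i)}k .
\]
Let $Z_i=\sigma_i\sqrt{w(p_i)}\,N_i/q_i$, or $Z_i=0$ if $w(p_i)=0$. Then $Z$ is uncorrelated,
$\Var Z_i\le k\sigma_i^2$, and
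\[
\E h(\mu+Z)\;\ge\;\E\ip{\mu+Z}{\xi}=\ip\mu p+\sum_i\sigma_i\sqrt{w(p_i)} .
\]
Thus $\Bunc(\mu,\sqrt k\,\sigma)\ge\Barb(\mu,\sigma)$.

\subsection{Independent Noise}

Convolving $h$ with a narrow Gaussian preserves convexity, the Lipschitz property and
\eqref{eq:exchange}, and changes $h$ uniformly by as little as we like. So we may assume that $h$ is
smooth.

Take $Z$, $\tilde Z$ and $(U_i)$ independent. Put $R_i=U_i^{k-1}\tilde Z_i$ and $A=\mu+R$. For a
smooth Lipschitz function $g$ on $\R$, integrating $\frac{d}{ds}[s\,g(s^{k-1}z)]$ over $[0,1]$ gives
\[
\E g(Z_i)-\E g(R_i)=(k-1)\,\E[R_i\,g'(R_i)].
\]
Both $Z_i$ and $R_i$ are independent of $(R_j)_{j\ne i}$. So we may apply this identity in coordinate
$i$ with the other coordinates fixed, and sum over $i$:
\[
\sum_i\E\bigl[h(A+(Z_i-R_i)e_i)-h(A)\bigr]=(k-1)\,\E\ip R{\nabla h(A)} .
\]
Use Jensen's inequality in $R$, then \eqref{eq:exchange} with $z=Z-R$, and then convexity:
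\[
\E h\Bigl(\mu+\frac Zk\Bigr)\le\E h\Bigl(A+\frac{Z-R}k\Bigr)
\le\E\Bigl[h(A)+\frac{k-1}k\ip R{\nabla h(A)}\Bigr]
\le\E h\Bigl(\mu+\frac{2k-1}kR\Bigr).
\]
Replacing $Z$ by $kZ$ gives $B(\mu,Z)\le B(\mu,Y)$. Since $\E U_i^{2k-2}=1/(2k-1)$, we have
$\Var Y_i=(2k-1)\Var Z_i$.

\subsection{No Factor Below $k$}

Take $u$ as in Lemma~\ref{lem:expose}, with $t=0$ and $\sigma_i=|u_i|$. The noise $Z=\pm u$, with a fair
sign, has $\E\ip Zu_+=k/2$. An uncorrelated noise $Z'$ with $\Var Z_i'\le\kappa\sigma_i^2$ has
\[
\E\ip{Z'}u_+=\tfrac12\E|\ip{Z'}u|\le\tfrac12\sqrt{\kappa k}.
\]
If $\kappa<k$, the lemma gives
$\Barb(\mu^s,\sigma)>\Bunc(\mu^s,\sqrt\kappa\,\sigma)\ge\Bind(\mu^s,\sqrt\kappa\,\sigma)$ for large $s$.
\qed

\section{Theorem 2 (Gaussian Marginals)}\label{app:gauss}

Among events of probability $q$, the upper tail maximizes the integral of $Z_i$, and that integral is
$\sigma_i\psi(q)$. So the winner $\xi$, with mean $p$, satisfies $\E[Z_i\xi_i]\le\sigma_i\psi(p_i)$.
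This proves the first inequality. Steps 1--3 prove the second.

\subsection{Step 1: The Gaussian Profile}

\begin{lemma}\label{lem:profile}
For all $q,r\in(0,1)$,
\[
\frac{\psi(q)^2}{w(q)^2}\,\min\{w(q),w(r)\}\;\le\;\frac{\psi(r)^2}{w(r)} .
\]
\end{lemma}

\begin{proof}
By symmetry, assume $q,r\le\frac12$. It suffices to show that on $(0,\frac12]$ the ratio $\psi/w$
decreases, which handles $q\ge r$, and that $\psi^2/w$ increases, which handles $q\le r$.

We have $\psi'=-\Phi^{-1}$ and $\psi''=-1/\psi$. For $g=\psi$ and for $g=\psi^2$, we have $g(0)=0$ and
$g'(\frac12)=0$. Hence, for $0<q<\frac12$,
\[
\frac{g'(q)}{w'(q)}=\frac1{1-2q}\int_q^{1/2}(-g''),\qquad
\frac{g(q)}{w(q)}=\frac1{w(q)}\int_0^q\frac{g'}{w'}\,w' .
\]
Up to a constant factor these are averages over $[q,\frac12]$ and over $[0,q]$. So if $-g''$ is
monotone, then $g'/w'$ and $g/w$ are monotone in the same direction. On $(0,\frac12]$ the function
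$-\psi''=1/\psi$ decreases, and $-(\psi^2)''=2-2(\Phi^{-1})^2$ increases.
\end{proof}

\subsection{Step 2: Directions Within a Face}

\begin{lemma}\label{lem:directions}
Let $p$ lie in the relative interior of a face $Q$ of $K$. Put $J=\{i:0<p_i<1\}$ and
$\psi_i=\psi(p_i)$. There are vectors $r^i$, $i\in J$, parallel to $Q$ and supported on $J$, with
\[
r^i_i=\psi_i\quad(i\in J),\qquad\qquad\sum_{i\in J}(r^i_j)^2\le k\,\psi_j^2\quad(j\in J).
\]
\end{lemma}

\begin{proof}
Coordinates outside $J$ are constant on $Q$, so every vector parallel to $Q$ is supported on $J$. Let
$\xi,\xi'$ be independent random vertices of $Q$ with mean $p$. Write $\xi'-\xi=\sum_u\lambda_uu$ as in
Lemma~\ref{lem:decomp}, and define the symmetric matrix
\[
W=\tfrac12\,\E\sum_u\lambda_u\,uu^{\top}.
\]
Its columns are parallel to $Q$. With $w_i=w(p_i)$, we have
$\frac12\E\sum_u\lambda_u|u_i|=\frac12\E|\xi_i'-\xi_i|=w_i$. Each $u$ has entries in $\{-1,0,1\}$, of
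which at most $k$ are nonzero. It follows that
\[
W_{ii}=w_i,\qquad|W_{ij}|\le\min\{w_i,w_j\},\qquad\sum_i|W_{ij}|\le k\,w_j .
\]
Put $r^i_j=\psi_iW_{ij}/w_i$. Then $r^i_i=\psi_i$, and Lemma~\ref{lem:profile} gives
\[
\sum_{i\in J}(r^i_j)^2\le\sum_{i\in J}|W_{ij}|\,\frac{\psi_i^2}{w_i^2}\min\{w_i,w_j\}
\le k\,w_j\cdot\frac{\psi_j^2}{w_j}.\qedhere
\]
\end{proof}

\subsection{Step 3: The Maximum Principle}

By continuity, assume that all $\sigma_i>0$. Put $V=\sum_i\sigma_i^2$ and
$S(p)=\sum_i\sigma_i\psi(p_i)$. Let $H(t,\mu)=\E h(\mu+\sqrt{kt}\,\tilde Z)$. This function is
continuous, convex in $\mu$, and at least $h(\mu)$. For $t>0$ it is smooth and satisfies
$\partial_tH=\frac k2\sum_i\sigma_i^2\partial_i^2H$, where $\partial_i$ is the derivative in $\mu_i$.

For $\delta>0$, define on $[0,1]\times\R^d\times K$
\[
\Psi(t,\mu,p)=\ip\mu p+\sqrt t\,S(p)-H(t,\mu)-\delta\bigl(\|\mu\|_2^2+2kVt\bigr).
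\]
We show that $\Psi\le0$. Setting $t=1$ and letting $\delta\to0$ then gives
$\Gamma(\mu,\sigma)\le B(\mu,\sqrt k\,\tilde Z)$.

Since $\ip\mu p\le H(t,\mu)$, the function $\Psi$ tends to $-\infty$ as $\|\mu\|_2\to\infty$, and it is
nonpositive at $t=0$. Suppose that it is positive somewhere. Then it has a global maximum at a point
$(t,\mu,p)$ with $t>0$, and $\partial_t\Psi\ge0$ there.

Apply Lemma~\ref{lem:directions} to this $p$. For $i\in J$, consider the line
\[
s\;\longmapsto\;\Bigl(t,\ \mu+s\sigma_ie_i,\ p+\frac{s}{k\sqrt t}\,r^i\Bigr).
\]
For small $|s|$ it stays in the domain, and $\Psi$ is smooth along it. The second derivative at $s=0$
is nonpositive. Since $\psi''=-1/\psi$, this reads
\[
\sigma_i^2\bigl(\partial_i^2H+2\delta\bigr)\;\ge\;\frac{2\sigma_i\psi_i}{k\sqrt t}
-\frac1{k^2\sqrt t}\sum_{j\in J}\frac{\sigma_j}{\psi_j}(r^i_j)^2 .
\]
For $i\notin J$ the left side is nonnegative, by convexity. Summing over $i$ and using
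Lemma~\ref{lem:directions},
\[
\sum_i\sigma_i^2\partial_i^2H+2\delta V\;\ge\;\frac{2S(p)}{k\sqrt t}-\frac{S(p)}{k\sqrt t}
=\frac{S(p)}{k\sqrt t}.
\]
Consequently
\[
\partial_t\Psi=\frac{S(p)}{2\sqrt t}-\frac k2\sum_i\sigma_i^2\partial_i^2H-2k\delta V\;\le\;-k\delta V<0,
\]
which is a contradiction.

\subsection{Step 4: Sharpness}

Take $u$ as in Lemma~\ref{lem:expose}, with $t=0$, and let $Z=\gamma u$ for a standard normal $\gamma$.
Then $\ip Zu$ and $\ip{\sqrt\kappa\,\tilde Z}{u}$ are centered normal with variances $k^2$ and
$\kappa k$. For $\kappa<k$, the lemma gives $B(\mu^s,Z)>B(\mu^s,\sqrt\kappa\,\tilde Z)$ when $s$ is
large. \qed

\section{Theorem 3 (Shared against Separate Items)}\label{app:items}

Put $\kappa=N/n$. In the first two subsections we assume $\kappa\ge k$.

\subsection{Poisson Sample Sizes}

Let $X$ and $X^{(i,j)}$, for $0\le i\le d$ and $j\ge1$, be independent items. For $t\in[0,1]$, take
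counts $P_0\sim\Poi((1-t)N)$ and $P_1,\dots,P_d\sim\Poi(tn)$, independent of each other and of the
items. Put
\[
A_t=\mu-\E X+\frac1N\sum_{j\le P_0}X^{(0,j)}+\frac1n\sum_{i=1}^de_i\sum_{j\le P_i}X^{(i,j)}_i .
\]
Then $A_0$ has the law of $\mu+\Zsh_{\Poi(N)}$, and $A_1$ has the law of $\mu+\Zsep_{\Poi(n)}$.

The conditional expectation of $h(A_t)$ given the counts is a Lipschitz function of the counts. For a
Lipschitz $g$ and $P\sim\Poi(\lambda)$, we have $\frac d{d\lambda}\E g(P)=\E[g(P+1)-g(P)]$. Therefore
\[
\frac d{dt}\E h(A_t)=n\sum_i\E\bigl[h(A_t+X_ie_i/n)-h(A_t)\bigr]-N\,\E\bigl[h(A_t+X/N)-h(A_t)\bigr].
\]
This is nonnegative by \eqref{eq:exchange} with $a=A_t$ and $z=X/n$. So $\E h(A_0)\le\E h(A_1)$.

\subsection{Fixed Sample Size}

Both estimates in (b) have weights that sum to one, so we may assume $\E X=0$. Write
$Y=\Zsep_n=\frac1n\sum_{j\le n}T^{(j)}$. Here the $T^{(j)}$ are independent copies of $\tilde X$, taken
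independent of $X$ and of the $X^{(j)}$. We claim that for all $b\in\R^d$ and $c\ge0$,
\begin{equation}\label{eq:step}
\E h\Bigl(b+\frac cNX+c\Bigl(1-\frac1N\Bigr)Y\Bigr)\;\le\;\E h(b+cY).
\end{equation}

Put $a=b+cY$ and $z^{(j)}=c\,(X-T^{(j)})/n$. The vector $a+z^{(j)}_ie_i$ is obtained from $a$ by
replacing the single entry $T_i^{(j)}$ by $X_i$. All entries $T^{(j)}_i$ are independent, and $X_i$ is
an independent copy of $T_i^{(j)}$. So this vector has the same law as $a$. The right side of
\eqref{eq:exchange} then has mean zero, and
\[
\E h\bigl(a+z^{(j)}/\kappa\bigr)\le\E h(a)\qquad\text{for each }j.
\]
The average of $a+z^{(j)}/\kappa$ over $j$ is $a+c\,(X-Y)/N$. Convexity now gives \eqref{eq:step}.

Apply \eqref{eq:step} $m$ times, each time conditionally on the shared items already introduced:
\begin{equation}\label{eq:iterate}
\E h\Bigl(\mu+\frac1N\sum_{j\le m}\Bigl(1-\frac1N\Bigr)^{j-1}X^{(j)}+\Bigl(1-\frac1N\Bigr)^mY\Bigr)
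\;\le\;\E h(\mu+Y).
\end{equation}
As $m\to\infty$, the argument on the left converges in $L^1$ to $\mu+\Zgeo_N$. Since $h$ is Lipschitz,
the inequality in (b) follows.

\subsection{Necessity of $N\ge kn$}

Suppose $N<kn$. Take $u$ as in Lemma~\ref{lem:expose}. Let $X=u$ with probability $q$ and $X=0$
otherwise, and put $t=1/n-kq$.

For either separate noise $Z$, we have $\ip Zu-t=(L-1)/n$, where $L$ counts the nonzero scores. This
count is Poisson or binomial with mean $knq$. Hence
\[
\E(\ip Zu-t)_+\le\frac1n\,\E\binom L2\le\frac{(knq)^2}{2n}.
\]
For either shared noise $Z$, one nonzero item of weight $1/N$ forces $\ip Zu-t\ge k/N-1/n>0$. This has
probability $1-e^{-Nq}$ in (a) and at least $q$ in (b). So $\E(\ip Zu-t)_+$ is at least of order $q$
for the shared noise, and at most of order $q^2$ for the separate noise. Fix $q$ small. By
Lemma~\ref{lem:expose}, both inequalities of the theorem fail at $\mu^s$ for large $s$. \qed

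\section{Corollary 2 (Plain Averages)}\label{app:plain}

Assume $\E X=0$. We use two standard facts. First, Jensen's inequality shows that $B(\mu,cZ)$ is
nondecreasing in $c\ge0$, and that replacing a noise by a conditional expectation does not increase
$B$. Second, $\E[X^{(j)}\mid\Zsh_N]$ equals $\Zsh_N$ for $j\le N$ and equals $0$ for $j>N$.

\paragraph{Part (a).}
Split $dn$ items into $d$ blocks of size $n$. For each shift $s\in\{1,\dots,d\}$, score component $i$
on block $i+s$ modulo $d$. Each shift gives a noise with the law of $\Zsep_n$, and the average of these
$d$ noises is $\Zsh_{dn}$. Apply convexity.

\paragraph{Part (b).}
Use \eqref{eq:iterate} with $kn$ in place of $N$ and with $N$ in place of $m$. The weights of the
shared items sum to $c$. So the conditional expectation of the noise on the left, given $\Zsh_N$, is
$c\,\Zsh_N$.

\paragraph{Part (c).}
Let $m\ge n$ be an integer and let $P\sim\Poi((1-\eta)m)$. The Chernoff bound gives
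\begin{equation}\label{eq:poisson}
\E(P-m)_+\le\E[P;\,P>m]\le m\Pr(P\ge m)\le m\,e^{m(\eta+\log(1-\eta))}\le m\varepsilon .
\end{equation}
Apply Theorem~\ref{thm:items}(a) to the item $(1-\eta)X$, with intensities $(1-\eta)kn$ and
$(1-\eta)n$.

The shared noise is $\frac1{kn}\sum_{j\le P}X^{(j)}$ with $P\sim\Poi((1-\eta)kn)$. Its conditional
expectation given $\Zsh_{kn}$ is $c'\Zsh_{kn}$, where $c'=\E\min(P,kn)/(kn)$. By \eqref{eq:poisson},
$c'\ge1-\eta-\varepsilon$.

Coordinate $i$ of the separate noise is $1/n$ times a sum of $P_i\sim\Poi((1-\eta)n)$ scores. Discard
the scores after the $n$th. By \eqref{eq:poisson} and the Lipschitz property, this changes $B$ by at
most $\varepsilon\,\E\|X\|_1$. What remains is a conditional expectation of $\Zsep_n$. \qed

\begin{thebibliography}{99}\small

\bibitem[Ageev and Sviridenko(2004)]{as2004}
A.~Ageev and M.~Sviridenko. Pipage rounding: a new method of constructing algorithms with proven
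performance guarantee. \emph{J. Comb. Optim.} 8, 2004.

\bibitem[Agrawal et~al.(2012)]{adsy2012}
S.~Agrawal, Y.~Ding, A.~Saberi and Y.~Ye. Price of correlations in stochastic optimization.
\emph{Oper. Res.} 60, 2012.

\bibitem[Alimohammadi et~al.(2021)]{aasv2021}
Y.~Alimohammadi, N.~Anari, K.~Shiragur and T.-D.~Vuong. Fractionally log-concave and sector-stable
polynomials: counting planar matchings and more. \emph{STOC}, 2021.

\bibitem[Anari et~al.(2018)]{aov2018}
N.~Anari, S.~Oveis Gharan and C.~Vinzant. Log-concave polynomials, entropy, and a deterministic
approximation algorithm for counting bases of matroids. \emph{FOCS}, 2018.

\bibitem[Aven(1985)]{aven1985}
T.~Aven. Upper (lower) bounds on the mean of the maximum (minimum) of a number of random variables.
\emph{J. Appl. Probab.} 22, 1985.

\bibitem[Bakry and Ledoux(1996)]{bl1996}
D.~Bakry and M.~Ledoux. L\'evy--Gromov's isoperimetric inequality for an infinite dimensional
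diffusion generator. \emph{Invent. Math.} 123, 1996.

\bibitem[Bertsimas et~al.(2004)]{bnt2004}
D.~Bertsimas, K.~Natarajan and C.-P.~Teo. Probabilistic combinatorial optimization: moments,
semidefinite programming, and asymptotic bounds. \emph{SIAM J. Optim.} 15, 2004.

\bibitem[Calinescu et~al.(2007)]{ccpv2007}
G.~Calinescu, C.~Chekuri, M.~P\'al and J.~Vondr\'ak. Maximizing a submodular set function subject to
a matroid constraint. \emph{IPCO}, 2007.

\bibitem[Chekuri et~al.(2009)]{cvz2009}
C.~Chekuri, J.~Vondr\'ak and R.~Zenklusen. Dependent randomized rounding for matroid polytopes and
applications. arXiv:0909.4348, 2009.

\bibitem[Gelfand et~al.(1987)]{ggms1987}
I.~Gelfand, M.~Goresky, R.~MacPherson and V.~Serganova. Combinatorial geometries, convex polyhedra,
and Schubert cells. \emph{Adv. Math.} 63, 1987.

\bibitem[Houdr\'e et~al.(1998)]{hps1998}
C.~Houdr\'e, V.~P\'erez-Abreu and D.~Surgailis. Interpolation, correlation identities, and
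inequalities for infinitely divisible variables. \emph{J. Fourier Anal. Appl.} 4, 1998.

\bibitem[Husi\'c et~al.(2022)]{hklv2022}
E.~Husi\'c, Z.~K.~Koh, G.~Loho and L.~V\'egh. On the correlation gap of matroids. arXiv:2209.09896,
2022.

\bibitem[Kahane(1986)]{kahane1986}
J.-P.~Kahane. Une in\'egalit\'e du type de Slepian et Gordon sur les processus gaussiens.
\emph{Israel J. Math.} 55, 1986.

\bibitem[Lai and Robbins(1976)]{lr1976}
T.~L.~Lai and H.~Robbins. Maximally dependent random variables. \emph{Proc. Natl. Acad. Sci. USA} 73,
1976.

\bibitem[Meilijson and N\'adas(1979)]{mn1979}
I.~Meilijson and A.~N\'adas. Convex majorization with an application to the length of critical paths.
\emph{J. Appl. Probab.} 16, 1979.

\bibitem[Natarajan et~al.(2009)]{nst2009}
K.~Natarajan, M.~Song and C.-P.~Teo. Persistency model and its applications in choice modeling.
\emph{Management Sci.} 55, 2009.

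\bibitem[Samorodnitsky and Taqqu(1994)]{st1994}
G.~Samorodnitsky and M.~Taqqu. L\'evy measures of infinitely divisible random vectors and Slepian
inequalities. \emph{Ann. Probab.} 22, 1994.

\bibitem[Viakhirev et~al.(2026)]{vbm2026}
I.~Viakhirev, K.~Borodin and G.~Mkrtchian. Sharp bounds on the winner's bias under independent and
nonnegatively correlated noise. arXiv:2610.31948, 2026.

\end{thebibliography}

\end{document}
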